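\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Test}{\mathrm{Test}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Instance-Optimal One-Sided Error under\\ Asymmetric Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric differential privacy (ADP) allows a curator to announce that counts are under their thresholds with no risk of a false announcement.
The sanitized asymmetric Laplace mechanism (SALap) of Takagi et al.\ does so with optimal error per query, but it stops at the first query that it cannot answer.
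We determine how many of the queries can be answered.
For every vector of distances to the thresholds and every confidence level, a one-line recursion gives the optimal number of unanswered queries, up to constant factors in that number and in the privacy budget.
We also give an efficient ADP mechanism that has no tuning parameter and makes no false announcement.
On every dataset, it leaves at most $1+\eta$ times as many queries unanswered as the best guarantee tailored to the sorted distances of that dataset, when the latter is given a budget smaller by a factor $O(\eta^{-1}\log(2/\eta))$.
This factor does not depend on the number of queries, and $\eta=0$ is impossible.
\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{dmns} protects individuals by randomizing published statistics, so any published statement about the data may be false.
This is a problem when the two kinds of mistake have different costs.
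A health authority may accept giving no verdict on a safe location, but it cannot call a location safe when many infected people went there.
Takagi, Kato, Cao, and Yoshikawa~\cite{adp} introduced asymmetric differential privacy (ADP) for this situation.
ADP hides that a person visited a location and may reveal that the person did not.

Their main result concerns $d$ threshold queries that a single person can affect all at once.
They prove that SALap satisfies ADP while spending the whole budget $\eps$ on every query, with no false positive.
The price is that SALap aborts at its first failure.
It can be restarted $c$ times with budget $\eps/c$ each, and $c=d$ gives their asymmetric Laplace mechanism (ALap).
However, the right $c$ depends on the data, and on some datasets every $c$ is poor.
The small number of answers on dense data is listed as a limitation in~\cite{adp}.

We ask how many queries can be answered on a given dataset.
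Call the number of additional visitors that would make a location dangerous its \emph{gap}, and sort the gaps as $k_1\le\dots\le k_d$.
The answer is governed by the recursion
\[
\psi_0=0,\qquad \psi_i=\max\Big\{\psi_{i-1},\ \frac{\eps k_i}{1+e^{-\psi_1}+\dots+e^{-\psi_{i-1}}}\Big\}.
\]
One should read $e^{-\psi_i}$ as the probability that location $i$ stays unanswered.
ALap divides $\eps k_i$ by the sensitivity $d$.
The recursion divides it by one plus the expected number of \emph{unanswered} locations that precede $i$.
We call this denominator the \emph{effective sensitivity}.
If some location is dangerous, about $\sum_i e^{-\psi_i}$ locations must stay unanswered, and this number is achievable.
For confidence $1-\gamma$, the gaps below about $\ln(1/\gamma)/\eps$ are first replaced by zero.

The gaps are private, so a mechanism cannot use the recursion directly.
We propose the \emph{profiled asymmetric Laplace mechanism} (PALap).
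It first runs SALap on order statistics, which yields upper bounds on the number of small gaps that are never wrong.
It then builds a noise distribution from these bounds.
Finally, it rejects the samples whose privacy loss is large.
Deleting visits can only lower this loss, and for this reason the rejection preserves pure ADP.

In summary, this paper makes the following contributions.
\begin{itemize}
\item Under the hypothesis of the SALap theorem, PALap satisfies ADP, has no false positive, and never aborts (Theorem~\ref{thm:privacy}).
\item We characterize the optimal number of unanswered queries for every gap vector. With a constant-factor larger budget, PALap is within $1+\eta$ of it for all datasets and confidence levels at once. For $\gamma\le1/\log_2(2d)$, it also gives at least a quarter of the optimal number of answers, however dense the data are (Theorem~\ref{thm:main}, the main theorem).
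\item The gain can be exponential. On some datasets PALap leaves $(\log d)^{O(1)}$ queries unanswered, while SALap with any number of restarts leaves $(1-o(1))d$ (Proposition~\ref{prop:separation}).
\item No mechanism achieves the factor $1$ in place of $1+\eta$ (Proposition~\ref{prop:slack}).
\end{itemize}

\subsection{Related Work}
\paragraph*{Asymmetric privacy}
The closest work is~\cite{adp}, which refines one-sided DP~\cite{osdp}.
Its optimality results are for one query at a time.
Its observation that a passed test costs no privacy is used throughout this paper.
We know of no earlier mechanism for this problem that is optimal for every gap vector.

\paragraph*{Sparse vector technique and query release}
SALap is a version of the sparse vector technique~\cite{dnrrv,lsl}.
Data-dependent refinements spend less on queries far from the threshold~\cite{ding}, charge records individually~\cite{kms}, or exploit one large gap in top-$k$ selection~\cite{zw}.
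Recent work gives near-optimal bounds for finding the first of a stream of private tests that exceeds a threshold~\cite{chu}, and the square-root worst-case rate for pure-DP query release~\cite{fit}.
These mechanisms allow errors in both directions.

\paragraph*{Instance optimality}
A competitor that knows the dataset can hard-wire its safe locations, so it must be restricted.
We require it to work for all relabelings, as in~\cite{abc}, and for all safer datasets, in the spirit of subset-based optimality~\cite{dkss}.
See~\cite{ad} for other such notions in DP.

\paragraph*{Techniques}
Checking a data-dependent bound before using it follows propose-test-release~\cite{dl}.
Under ADP the check is never wrong, so no $\delta$ arises.
Our reweighting and selection steps are forms of the exponential mechanism~\cite{mt}, and sampling a whole set by its worst member resembles~\cite{joint}.
Our lower bounds refine the packing argument~\cite{ht}.
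The reduction to mechanisms that read only the counts is an averaging argument of the kind used in~\cite{grs,bdkt}.

\section{Background}
This section recalls ADP, defines the benchmark, and restates SALap in the form we need.
Table~\ref{tab:notation} collects the notation.
Inequalities between vectors are entrywise, a scalar added to a vector is added to every entry, and $\mathbb N$ contains $0$.

\begin{table}[h]
\centering
\begin{tabular}{@{}cl@{}}
\toprule
Symbol & Meaning\\ \midrule
$n,\ d$ & The numbers of records and of queries.\\
$k(X)\in\mathbb N^d$ & The gap vector of dataset $X$.\\
$S\subseteq[d]$ & The set of unanswered queries.\\
$\gamma\in(0,1/2],\ \ell$ & A failure probability, and $\ell=\ln(1/\gamma)$.\\
$y_{(j)}$ & The $j$th smallest entry of $y$.\\
$y\succeq k$ & $y_{(j)}\ge k_{(j)}$ for all $j$.\\
$[v]_b$ & The vector $v$ with every entry $\le b$ replaced by $0$.\\
$x_+$ & $\max\{x,0\}$.\\ \bottomrule
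\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Asymmetric Differential Privacy}
A policy determines a directed neighboring relationship $X\sim X'$.
\begin{definition}[ADP~\cite{adp}]
A mechanism $M$ is $\eps$-ADP if $\Pr[M(X)=z]\le e^\eps\Pr[M(X')=z]$ for every output $z$ and all $X\sim X'$.
\end{definition}
We consider counting queries $f_1,\dots,f_d$ with thresholds $t_1,\dots,t_d\in\mathbb N$.
Our only assumption is the one made for SALap:
\begin{equation}\label{eq:monotone}
f_i(X)-1\le f_i(X')\le f_i(X)\qquad\text{for all $i$ and all }X\sim X'.
\end{equation}
The main example is the high-sensitive case of~\cite{adp}, which we call the \emph{location queries}.
A record is any subset of $[d]$, $f_i$ counts the records containing $i$, and there is a common threshold $t<n$.
Here $X\sim X'$ means that $X'$ replaces one record by a subset of it.
These are the pairs that are neighboring under all $d$ policies ``did not visit $i$'' simultaneously.

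\subsection{Problem Setting: Unanswered Queries}
The \emph{gap} of query $i$ is $k_i(X)=(t_i+1-f_i(X))_+$.
It is zero exactly when the count exceeds the threshold.
A mechanism outputs the set $S$ of unanswered queries and declares all the others safe.
It is \emph{one-sided} if $S$ always contains every $i$ with $k_i(X)=0$.

\begin{definition}[Benchmark]
For $k\in\mathbb N^d$, let $\opt_\gamma(k,\eps)$ be the least integer $s$ with the following property.
For all $n>t$, some one-sided $\eps$-ADP mechanism $M$ for the location queries satisfies
\begin{equation}\label{eq:guarantee}
\Pr[\,|M(X)|>s\,]\le\gamma\qquad\text{whenever }k(X)\succeq k.
\end{equation}
\end{definition}
The competitor $M$ may be designed for $k$ and $\gamma$, may inspect individual records, and may take any amount of time.
The next proposition, proved in Appendix~\ref{app:equivalence}, gives two other descriptions of the benchmark.

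\begin{proposition}\label{prop:equivalence}
Let $k$ be sorted and $n>t\ge k_d-1$. The following are equivalent.
\begin{itemize}
\item[(a)] $\opt_\gamma(k,\eps)\le s$.
\item[(b)] For this $n$ and $t$, some one-sided $\eps$-ADP mechanism that reads only the counts satisfies~\eqref{eq:guarantee}.
\item[(c)] There are distributions $(P_y)_{y\in\mathbb N^d}$ on subsets of $[d]$ such that
\begin{align}
&P_y(S)=0\ \text{ if $y_i=0$ for some $i\notin S$},\tag{P1}\\
&P_y(S)\le e^{\eps h}P_{y'}(S)\ \text{ if $h\in\mathbb N$ and $y\le y'\le y+h$},\tag{P2}\\
&P_y(|S|>s)\le\gamma\ \text{ if $y\succeq k$}.\tag{P3}
\end{align}
\end{itemize}
\end{proposition}

\subsection{Sanitized Asymmetric Laplace Mechanism}
We call a randomized function of $u\in[0,\infty)^d$ \emph{$\lambda$-private} if, whenever $u\le u'\le u+\Delta$, every outcome is at most $e^{\lambda\Delta}$ times as likely under $u$ as under $u'$.
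Let $\Test(g,\lambda)$ be an independent coin that \emph{fails} with probability $e^{-\lambda g_+}$ and otherwise \emph{passes}.
A pass proves that $g>0$.
A \emph{scan} runs a list of tests in order and stops at the first failure.
Apart from the rounding of the noise and the noisy count reported at the failure, SALap is the scan of $\Test(k_i(X),\eps)$ for $i=1,\dots,d$.

\begin{lemma}[SALap~\cite{adp}]\label{lem:scan}
Suppose that $g_i(u)\le g_i(u')\le g_i(u)+\Delta$ whenever $u\le u'\le u+\Delta$.
Then the scan of $\Test(g_1(u),\lambda),\Test(g_2(u),\lambda),\dots$ is $\lambda$-private.
\end{lemma}
\begin{proof}
Each pass is at least as likely under $u'$ as under $u$.
There is at most one failure, and its probability drops by a factor of at most $e^{\lambda\Delta}$.
\end{proof}

\section{Insufficiency of Existing Mechanisms}
Let $c$-SALap run the tests with parameter $\eps/c$ and stop at the $c$th failure.
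It is $\eps$-ADP by composition, and it covers SALap ($c=1$) and ALap ($c=d$).
It answers a query of gap $k_i$ that it reaches with probability at most $1-e^{-\eps k_i/c}$.
Three different gaps suffice to defeat every $c$.

\begin{proposition}\label{prop:separation}
Let $\eps=1$, $a=10^{-5}$, $m\to\infty$, and $d=\lceil\exp(m^a)\rceil$.
Let the first gap be $0$, the next $m$ gaps be $\lfloor\frac12\ln m\rfloor$, and the remaining gaps be $\lceil m^{1-a}\rceil$.
Uniformly in $c$, $c$-SALap answers $o(d)$ queries in expectation.
\end{proposition}
\begin{proof}
If $c>m/2$, each query is answered with probability at most $k_d/c=o(1)$.
If $c\le m/2$, the expected number of answers in the middle group is at most $c(e^{k_2/c}-1)\le e^{k_2}\le\sqrt m$.
Reaching the last group requires $m/2$ such answers, which has probability at most $2/\sqrt m$.
So the expected total is at most $\sqrt m+2d/\sqrt m$.
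\end{proof}
We show in Section~\ref{sec:optimality} that PALap answers all but $(\log d)^{O(1)}$ of these queries.

\section{Effective Sensitivity}
We first define the quantity that describes the optimum.
We then prove two lower bounds on the benchmark.

\subsection{Definition}
\begin{definition}[Effective sensitivity]
For $0\le v_1\le\dots\le v_d$, set $\psi_0=0$ and
\[
F_i=1+\sum_{1\le j<i}e^{-\psi_j},\qquad \psi_i=\max\{\psi_{i-1},\,v_i/F_i\},\qquad \Phi(v)=\sum_{i=1}^de^{-\psi_i}.
\]
We write $F_i(v)$ and $\psi_i(v)$ when needed.
Let $\Phi^*(v)=\Phi(v)$ if $v_1=0$, and $\Phi^*(v)=0$ otherwise.
\end{definition}
Note that $v_i\le\psi_iF_i$, that $F_i\le i$, and that $\psi_i=0$ exactly when $v_i=0$.

\begin{lemma}\label{lem:scaling}
If $v$ and $v'$ are sorted, $A\ge1$, and $v'\ge Av$, then $\psi_i(v')\ge A\psi_i(v)$ for all $i$.
In particular, $\Phi$ and $\Phi^*$ are nonincreasing.
\end{lemma}
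\begin{proof}
If the claim holds below $i$, then $F_i(v')\le F_i(v)$, so it holds at $i$.
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}
Fix a sorted $k$, and put
\[
s=\opt_\gamma(k,\eps),\qquad w=[\eps k]_{\ell/2},\qquad \kappa=w/\eps\in\mathbb N^d .
\]
Every nonzero entry of $w$ is at least $\max\{\eps,1/3\}$, because $\ell\ge\ln2$.
Take the family $(P_y)$ of Proposition~\ref{prop:equivalence}, and let $h=\lfloor\ell/(2\eps)\rfloor$.
If $y\succeq\kappa$, then $y+h\succeq k$, so $P_y(|S|>s)\le e^{\eps h}\gamma\le\sqrt\gamma$.
Hence
\begin{equation}\tag{P4}
P_y(|S|\le s)\ge1/4\qquad\text{if }y\succeq\kappa .
\end{equation}

\subsubsection{Locations near the threshold}
The first bound limits the number of answers among the $m$ smallest gaps.
Let $H_{m,j}=\sum_{l=m-j+1}^m1/l$.

\begin{proposition}\label{prop:dense}
For every $m\in[d]$, we have $m-s\le1600\max_{j\le m}w_j/H_{m,j}$.
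\end{proposition}
\begin{proof}
Let $\tau$ be the maximum.
If $\tau=0$, then $s\ge m$ by (P1) and (P4).
So assume $\tau>0$.

Let $E_1,\dots,E_m$ be independent standard exponential variables.
By R\'enyi's representation~\cite{renyi}, $E_{(j)}$ has the law of $\sum_{l=r}^mE_l/l$, where $r=m-j+1$.
Bernoulli's inequality gives
\[
\E e^{-100rE_{(j)}}=\prod_{l=r}^m(1+100r/l)^{-1}\le100^{-rH_{m,j}} .
\]
Thus $\Pr[E_{(j)}<H_{m,j}/100]\le(e/100)^{rH_{m,j}}$.
Since $rH_{m,j}\ge\min\{r,j\}/2$, these probabilities sum to at most $2\sum_{i\ge1}(e/100)^{i/2}<1/2$.

Let $h$ now be the least nonzero entry of $\kappa$, and let $\lambda=\eps h/(200\tau)$.
Put $Y_i=h\lfloor E_i/\lambda\rfloor$ for $i\le m$ and $Y_i=\kappa_d$ for $i>m$.
With probability at least $1/2$, we have $E_{(j)}/\lambda\ge2\kappa_j/h$ for all $j\le m$.
Then $Y\succeq\kappa$, because $\lfloor2x\rfloor\ge x$ for $x=0$ and for $x\ge1$.
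Draw $S$ from $P_Y$ and let $T=[m]\setminus S$.
By (P4), $\Pr[|T|\ge m-s]\ge1/8$.

Now fix $S$.
By (P1), $P_Y(S)=0$ unless $Y_i\ge h$ for all $i\in T$.
This event has probability $e^{-\lambda|T|}$, and given it, $Y$ has the law of $Y+h\mathbf 1_T$ by memorylessness.
With (P2),
\[
e^{\lambda|T|}\,\E P_Y(S)=\E P_{Y+h\mathbf 1_T}(S)\le e^{\eps h}\,\E P_{Y+h}(S).
\]
Summing over $S$ gives $\frac18e^{\lambda(m-s)}\le\E e^{\lambda|T|}\le e^{\eps h}$.
Since $\eps h\ge1/3$, we get $\lambda(m-s)\le8\eps h$, as claimed.
\end{proof}

\subsubsection{All locations}
The second bound accounts for all scales of gaps together.

\begin{proposition}\label{prop:sparse}
There is an absolute constant $C_1\ge2$ such that $\Phi(C_1w)\le C_1s$ whenever $w_1=0$.
\end{proposition}
The proof is in Appendix~\ref{app:sparse}.
The dangerous locations force some fraction of the locations with small gaps to stay unanswered.
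These in turn force a fraction of those with larger gaps, and so on.

\section{Mechanism}
We now define PALap and analyze its privacy and utility for any queries that satisfy~\eqref{eq:monotone}.

\subsection{Definition}
Let $u=\eps k(X)/50$, with the conventions $u_{(0)}=0$ and $u_{(m)}=\infty$ for $m>d$.
Let $J\ge0$ be the least integer with $2^J\ge\eps\max_i(t_i+1)$.
This number is public, and $u\le2^J$.
For $0\le j\le J$, put $a_j=2^j$ and $\lambda_j=(2j+3)2^{-j}\ln2$.
PALap is Algorithm~\ref{alg:palap}.

\begin{algorithm}[h]
\caption{Profiled asymmetric Laplace mechanism}\label{alg:palap}
\begin{enumerate}
\item \textbf{All safe.} If $\Test(u_{(1)},1)$ passes, return $S=\emptyset$.

\item \textbf{Profile.} For each $j$, scan $\Test(u_{(m)}-a_j,\lambda_j)$ for $m=2^{a_j},2^{a_j-1},\dots,2,1$.
Let $m_j$ be the value that fails ($0$ if none does), and let $N_j$ be the last value that passes ($\infty$ if none does).
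Let
\[
\err=\max_j\min\{a_j,\ (u_{(m_j)}-2a_j)_+\}.
\]
Accept with probability $e^{-\err}$, and otherwise repeat this step.
Then replace each $N_j$ by $\min_{l\ge j}N_l$.

\item \textbf{Noise.} Starting from $G_{-1}=1$ and $\theta_{-1}=0$, compute
\[
G_j=\max\{G_{j-1},\,N_je^{-\theta_{j-1}}\},\qquad \theta_j=\max\{\theta_{j-1},\,\lfloor a_j/G_j\rfloor\}.
\]
Let $\mathcal R=\{j:\theta_j>\theta_{j-1}\}$. With an empty maximum equal to $0$, define
\[
\rho(a)=\max_{j\in\mathcal R}\frac{(1-a/a_j)_+}{G_j},\qquad \Theta(a)=4\int_0^a\rho(x)\,dx .
\]

\item \textbf{Perturbation.} Put each $i$ into $S_0$ independently with probability $e^{-\Theta(u_i)}$.
Accept with probability $\chi_u(S_0)=\big(1-\frac14\sum_{i\in S_0}\rho(u_i)\big)_+$, and otherwise repeat this step.

\item \textbf{Dense data.} Let $e^{\sigma_r}$ be the average of $\exp(\min_{i\in T}u_i)$ over the $r$-subsets $T$ of $[d]$.
Scan $\Test(\sigma_r-1,1)$ for $r=1,2,4,\dots$ up to $d$.
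If no test passes, let $T=\emptyset$.
Otherwise, take the last $r$ that passes and draw an $r$-subset $T$ with probability proportional to $\exp(\min_{i\in T}u_i)-1$.
Return $S=S_0\setminus T$.
\end{enumerate}
\end{algorithm}

\paragraph*{Remark}
If $\Theta$ were linear and nothing were rejected, Step~4 would be ALap.
Here $\Theta$ is concave, so an unanswered location costs less privacy the larger its gap is.
The numbers of repetitions are not released, and we show below that each has mean at most two.
Tests with $m>d$ always pass and can be skipped.
Step~5 needs only the rank $j$ of the lowest member of $T$, which is shared by $\binom{d-j}{r-1}$ sets.
Given the counts, PALap therefore takes $O(d\log(2d)+J^2)$ operations on real numbers in expectation.

\subsection{Privacy Analysis}
Call $u$ \emph{consistent} with $(N_j)$ if, for every $j$, at most $N_j$ of its entries are $\le a_j$.
Passed tests are never wrong, so the input is always consistent with the result of Step~2.
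Every larger vector is then consistent too.
Let $\bar\rho(a)=1/G_j$, where $j$ is the least element of $\mathcal R$ with $a_j>a$, and let $\bar\rho(a)=0$ if there is none.

\begin{lemma}\label{lem:noise}
The function $\rho$ is nonincreasing, $\rho\le\bar\rho\le1$, and $|\rho'|\le\bar\rho$ where the derivative exists.
For all $j$, $\Theta(a_j)\ge2\theta_j$.
Every consistent $u$ satisfies $\sum_i\bar\rho(u_i)e^{-\Theta(u_i)}\le2$.
\end{lemma}
\begin{proof}
The first claims hold because $a_j\ge1$ and $1\le G_0\le G_1\le\cdots$.
For $j\in\mathcal R$, we have $\Theta(a_j)\ge2a_j/G_j\ge2\theta_j$.
This extends to all $j$ because $\theta$ changes only on $\mathcal R$.

Group the indices $i$ by the least $j\in\mathcal R$ with $a_j>u_i$.
The group of $j$ has at most $N_j$ members.
Each has $\Theta(u_i)\ge2\theta_{j-1}$, by the bound at the preceding element of $\mathcal R$, or trivially if there is none.
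So the sum is at most $\sum_{j\in\mathcal R}N_je^{-2\theta_{j-1}}/G_j\le\sum_{j\in\mathcal R}e^{-\theta_{j-1}}$.
These $\theta_{j-1}$ are distinct nonnegative integers, so the last sum is less than $2$.
\end{proof}

\begin{theorem}\label{thm:privacy}
PALap is one-sided and $\eps$-ADP.
\end{theorem}
\begin{proof}
If $u_i=0$, then Step~1 fails, $i\in S_0$, and $i\notin T$. So PALap is one-sided.
Let $u\le u'\le u+\Delta$.
We bound the likelihood ratio of each step, given earlier outcomes that are possible under $u$.
Step~1 is $1$-private, and Step~3 does not read the data.

\emph{Step 2.}
Let $p_u$ be the law of $z=(m_j)_j$ in one trial.
Since $\sum_j\lambda_j\le10\ln2<7$, Lemma~\ref{lem:scan} gives $p_u\le e^{7\Delta}p_{u'}$.
In particular, the two laws are within total variation distance $7\Delta$.
Also $\err(u,z)\le\err(u',z)\le\err(u,z)+\Delta$.
The accepted outcome has law $p_u(z)e^{-\err(u,z)}/Z(u)$, where $Z(u)$ is the acceptance probability.
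The numerator is at most $e^{8\Delta}$ times its value at $u'$.

At scale $j$ there are at most $2^{j+1}$ tests, and a test with $u_{(m)}>2a_j$ fails with probability at most $2^{-2j-3}$.
So $\err=0$ with probability at least $1/2$, and $Z(u)\ge1/2$.
Moreover,
\[
Z(u')\le\sum_zp_{u'}(z)e^{-\err(u,z)}\le Z(u)+7\Delta\le e^{14\Delta}Z(u).
\]
The ratio for Step~2 is thus at most $e^{22\Delta}$.

\emph{Step 4.}
All points of the segment from $u$ to $u'$ are consistent.
The accepted set has law $Q_u/Z(u)$, where $Z(u)$ now denotes the acceptance probability of this step and
\[
Q_u(S_0)=\chi_u(S_0)\prod_{i\notin S_0}\big(1-e^{-\Theta(u_i)}\big)\prod_{i\in S_0}e^{-\Theta(u_i)} .
\]
The first two factors do not decrease from $u$ to $u'$.
If $\chi_u(S_0)>0$, concavity gives
\[
\sum_{i\in S_0}\big(\Theta(u_i')-\Theta(u_i)\big)\le4\Delta\sum_{i\in S_0}\rho(u_i)\le16\Delta .
\]
Hence $Q_u\le e^{16\Delta}Q_{u'}$.

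Let $W(u)=\sum_i\rho(u_i)e^{-\Theta(u_i)}$ be the mean of $\sum_{i\in S_0}\rho(u_i)$ in one trial.
By Lemma~\ref{lem:noise}, $Z(u)\ge1-W(u)/4\ge1/2$.
Couple the trials so that the set for $u'$ is contained in the set for $u$.
The sum of the values of $\rho$ is then no larger for $u'$, so $Z(u')-Z(u)\le(W(u)-W(u'))/4$.
We have $|(\rho e^{-\Theta})'|\le(|\rho'|+4\rho^2)e^{-\Theta}\le5\bar\rho e^{-\Theta}$.
Integrating along the segment and using Lemma~\ref{lem:noise} gives $W(u)-W(u')\le10\Delta$.
Thus $Z(u')\le e^{5\Delta}Z(u)$, and the ratio for Step~4 is at most $e^{21\Delta}$.

\emph{Step 5.}
The scan is $1$-private by Lemma~\ref{lem:scan}.
If $r$ passed, then $\sigma_r>1$.
The weight of each $T$ is nondecreasing in $u$, and the normalizer is $\binom dr(e^{\sigma_r}-1)$.
The derivative of $\ln(e^\sigma-1)$ is at most $2$ for $\sigma\ge1$.
So the ratio for Step~5 is at most $e^{3\Delta}$.

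The product of the ratios is at most $e^{47\Delta}$.
For $X\sim X'$, \eqref{eq:monotone} lets us take $\Delta=\eps/50$.
\end{proof}

\subsection{Utility Analysis}
From now on, we number the queries so that $k=k(X)$ is sorted.

\begin{theorem}\label{thm:utility}
Let $b\ge0$ and $v=[\eps k/4000]_b$.
There is an event $\mathcal G$ with $\Pr[\mathcal G]\ge1-2e^{-b}$ such that, for every $I\subseteq\{i:\psi_i(v)\ge1\}$,
\[
\Pr[I\subseteq S\mid\mathcal G]\le\prod_{i\in I}e^{-2\psi_i(v)} .
\]
\end{theorem}
\begin{proof}
Steps~1 and~5 only shrink the output, so it suffices to treat $S_0$, as if Steps~2--4 were always run.
Let $\mathcal G$ be the event that the accepted trial of Step~2 has $\err\le b$.
The acceptance probability is at least $1/2$, so $\mathcal G$ fails with probability at most $2e^{-b}$.
Fix an outcome of Step~2 in $\mathcal G$.

Call $i$ \emph{active} if $\psi_i\ge1$ and $\psi_i>\psi_{i-1}$.
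For active $i$, we have $v_i=\psi_iF_i\ge1$, $v_i>b$, and $u_i=80v_i$.
Define $j=j(i)$ by $3a_j\le u_i<6a_j$.
Then $a_j>13v_i>b\ge\err$.
This forces $u_{(m_j)}<3a_j\le u_i$, so $m_j<i$.
Also $i\le e^{\psi_i}F_i\le e^{v_i}v_i<2^{a_j}$, so the first test at scale $j$ passed.
Therefore
\begin{equation}\label{eq:count}
N_{j(i)}\le\max\{1,2m_{j(i)}\}\le2i .
\end{equation}

We show by induction that $\theta_{j(i)}\ge\psi_i$ for all active $i$.
Take $l\le j(i)$, and let $i'\le i$ be the least active index with $j(i')\ge l$.
Every active $h<i'$ has $j(h)<l$, so $\psi_h\le\theta_{l-1}$ by induction.
Any other $h<i'$ has $\psi_h<1$ or shares its value with an earlier active index.
Hence $F_i\ge F_{i'}\ge i'e^{-1-\theta_{l-1}}$.
By~\eqref{eq:count}, $N_l\le N_{j(i')}\le2i'$, and so $N_le^{-\theta_{l-1}}\le2eF_i$.
This holds for all $l\le j(i)$, so $G_{j(i)}\le2eF_i$ and
\[
\theta_{j(i)}\ge\Big\lfloor\frac{13v_i}{2eF_i}\Big\rfloor\ge\lfloor2\psi_i\rfloor\ge\psi_i .
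\]

Every $i$ with $\psi_i\ge1$ shares its value with an active index $\le i$.
So Lemma~\ref{lem:noise} gives $\Theta(u_i)\ge2\psi_i$ for all such $i$.
Finally, a trial of Step~4 contains $I$ and is accepted with probability $\prod_{i\in I}e^{-\Theta(u_i)}\cdot\E\chi_u(S_0\cup I)$.
The last factor is at most the acceptance probability $\E\chi_u(S_0)$, which proves the theorem.
\end{proof}

\begin{corollary}\label{cor:tail}
Let $D\ge1$, $b>0$, and $v=[\eps k/(4000D)]_b$, and suppose that $v_1=0$.
Put $\Phi=\Phi(v)$ and $m=|\{i\in[d]:\psi_i(v)<1\}|$.
For every $y\ge e^{2-D}\Phi$,
\[
\Pr[\,|S|>m+y\,]\le2e^{-Db}+e^{-Dby/(2\Phi)} .
\]
\end{corollary}
\begin{proof}
We have $\Phi\ge1$, so $F_i(v)\le2\Phi$.
For $i>m$, this gives $\psi_i(v)\ge\Gamma:=\max\{1,b/(2\Phi)\}$.
By Lemma~\ref{lem:scaling},
\[
\mu:=\sum_{i>m}e^{-2\psi_i(Dv)}\le\Phi e^{-(2D-1)\Gamma}\le(y/e)\,e^{-D\Gamma}.
\]
Apply Theorem~\ref{thm:utility} to $Dv=[\eps k/4000]_{Db}$, and let $N=\lfloor y\rfloor+1$.
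Given $\mathcal G$, the probability that $S$ contains $N$ indices above $m$ is at most $\mu^N/N!\le(e\mu/N)^N\le e^{-D\Gamma y}$.
\end{proof}

\section{Optimality}\label{sec:optimality}
We combine the upper and lower bounds, and then show that the remaining slack cannot be removed.

\subsection{Instance Optimality of PALap}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds.
Let $X$ be any dataset, $k$ its sorted gap vector, and $S$ the output of PALap with budget $\eps>0$.
Let $\gamma\in(0,1/2]$ and $\eta\in(0,1]$, neither of which PALap knows.
\begin{itemize}
\item[(a)] The benchmark satisfies
\[
\tfrac1C\,\Phi^*\big([C\eps k]_\ell\big)\ \le\ \opt_\gamma(k,\eps)\ \le\ 5\,\Phi^*\big([\eps k/12000]_\ell\big),
\]
and $|S|$ is at most the right-hand side with probability at least $1-\gamma$.
\item[(b)] Let $C_\eta=C\eta^{-1}\ln(2/\eta)$. With probability at least $1-\gamma$,
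\[
|S|\le(1+\eta)\,\opt_\gamma(k,\eps/C_\eta).
\]
\item[(c)] If $\gamma\le1/\log_2(2d)$, then with probability at least $1-\gamma$,
\[
d-|S|\ge\tfrac14\big(d-\opt_\gamma(k,\eps/C)\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $v=[\eps k/12000]_\ell$.
If $v_1>0$, then $u_1>\ell$, and Step~1 returns $\emptyset$ with probability at least $1-\gamma$.
Otherwise, use Corollary~\ref{cor:tail} with $D=3$, $b=\ell$, and $y=2\Phi$.
Since $m\le e\Phi$, we get $\Pr[|S|>5\Phi]\le3\gamma^3\le\gamma$.
By Lemma~\ref{lem:scaling}, the same bound holds on every dataset whose gap vector is $\succeq k$.
This bounds $\opt_\gamma(k,\eps)$ from above.

For the lower bound, take $C\ge C_1$.
We may assume $C\eps k_1\le\ell$, as otherwise the left-hand side is zero.
Then $w=[\eps k]_{\ell/2}$ has $w_1=0$ and $C_1w\le[C\eps k]_\ell$.
Proposition~\ref{prop:sparse} and Lemma~\ref{lem:scaling} give the claim.

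(b) Define $s$ and $w$ as in Section~\ref{sec:lower} for the budget $\eps/C_\eta$.
If $w_1>0$, then $u_1>C_\eta\ell/100\ge\ell$, and Step~1 suffices.
So let $w_1=0$.
Put $A=\max\{4800,24C_1\}/\eta$ and $D=C_\eta/(4000A)$.
For large $C$, we have $D\ge2+\ln(2C_1/\eta)$.
We apply Corollary~\ref{cor:tail} with $b=A\ell/2$, so that $v=Aw$.

For $j\le m$, we have $Aw_j\le\psi_jF_j\le j$ and $H_{m,j}\ge j/m$.
Proposition~\ref{prop:dense} gives $m-s\le1600m/A\le\eta m/3$, so $m\le(1+\eta/2)s$.
Proposition~\ref{prop:sparse} and Lemma~\ref{lem:scaling} give $\Phi\le C_1s$.
Thus $y=\eta s/2$ satisfies $y\ge\eta\Phi/(2C_1)\ge e^{2-D}\Phi$.
Both $Db$ and $Dby/(2\Phi)$ are at least $3\ell$.
Hence $\Pr[|S|>(1+\eta)s]\le3\gamma^3\le\gamma$.

(c) Define $s$ and $w$ for the budget $\eps/C$, and assume $s<d$.
Let $r$ be the largest power of two with $r\le(d-s+1)/2$, so that $r>(d-s)/4$.
For $m=d-r+1$, we have $m-s\ge r$.
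By Proposition~\ref{prop:dense}, some $j\le m$ has $rH_{m,j}\le1600w_j$.
In particular $w_j>\ell/2$, and $u_j=Cw_j/50$.
A uniform $r$-subset avoids the first $j-1$ indices with probability
\[
\prod_{l=m-j+1}^{m-1}\frac l{l+r}\ge e^{-rH_{m,j}} .
\]
So $\sigma_r\ge(C/50-1600)w_j\ge1+2\ell$ for large $C$.
The same bound holds for smaller sizes, because $\sigma_r$ is nonincreasing in $r$.
The scan of Step~5 therefore passes all sizes up to $r$, except with probability at most $\gamma^2\log_2(2d)\le\gamma$.
When it does, $d-|S|\ge|T|\ge r$.
\end{proof}

\paragraph*{Remark}
Apply part (a) to the dataset of Proposition~\ref{prop:separation}, with $\gamma$ fixed.
The middle group has $\psi_i=k_2/24000$.
So the first location of the last group has effective sensitivity $O(m^{1-1/48000})$, and that group has $\psi_i=\Omega(m^{1/48000-a})$.
This grows faster than $\ln d$, because $1/48000>2a$.
With probability $1-\gamma$, PALap thus leaves $O(m^{1-1/48000})=(\log d)^{O(1)}$ queries unanswered.
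It matters here that only the unanswered part of the middle group is charged.
Charging all $m$ of its members would give the exponent $k_d/m\to0$.

\subsection{Necessity of the Slack}
The next proposition shows that no mechanism satisfies part (b) with $\eta=0$ and a constant loss in the budget.
It also shows that part (c) needs some restriction on $\gamma$.

\begin{proposition}\label{prop:slack}
Fix $C\ge1$ and $\zeta\in(0,1]$, and let $\eps=2C$.
Let $d$ be a sufficiently large power of two, and let $n>t$.
No one-sided $\eps$-ADP mechanism for the location queries answers at least $\zeta\,(d-\opt_{1/2}(k(X),\eps/C))$ queries with probability at least $1/2$ on every $X$.
\end{proposition}
\begin{proof}
Let $d=2^{L+1}$.
For $V\subseteq[d]$, let $X_V$ consist of $t$ copies of $[d]$, one record $V$, and empty records.
Its gaps are $0$ on $V$ and $1$ elsewhere, and $X_V\sim X_\emptyset$.
Let $|V|=z=2^l$ with $0\le l<L$.
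A competitor can draw a uniform set of $d/(4z)$ locations and answer them if $\Test(g,2)$ passes, where $g$ is their least gap.
On every dataset with at most $z$ zero gaps, it succeeds with probability at least $\frac34(1-e^{-2})>\frac12$.
So $d-\opt_{1/2}(k(X_V),2)\ge d/(4z)$.

Suppose that the mechanism exists, and let $x$ be the random fraction of queries that it answers on $X_\emptyset$.
On $X_V$, with probability at least $1/2$, its answered set avoids $V$ and has size at least $\zeta d/(4z)$.
Apply ADP and average over $V$ of size $z$ to obtain
\[
\tfrac12\le e^\eps\,\E\big[e^{-xz}\,\mathbf 1\{xz\ge\zeta/4\}\big].
\]
Summing over $l$ gives $L/2\le e^\eps\sum_{l\ge0}e^{-\zeta2^l/4}$, which is false for large $L$.
\end{proof}

\section{Conclusion}
We determined, for every gap vector, how many threshold queries must stay unanswered under ADP with one-sided error.
The sensitivity of ALap and the abort of SALap are replaced by the effective sensitivity.
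One mechanism attains the optimum on all datasets, within a factor $1+\eta$ and a constant factor in the budget.

The results have limitations.
First, PALap needs all queries in advance, whereas SALap can process a stream.
Second, our constants are large, and we claim no practical gain at the small thresholds used in the experiments of~\cite{adp}.
Third, the benchmark covers guarantees stated in terms of the gaps.
It does not cover a competitor that assumes short trajectories, or one that inspects individual records and works only for particular $n$ and $t$.

\appendices
\section{Proof of Proposition~\ref{prop:equivalence}}\label{app:equivalence}
Given (c), the mechanism that samples from $P_{k(X)}$ proves (a) and (b).
For the converses, it suffices to define $P_y$ on $\{0,\dots,k_d\}^d$, since we can then truncate larger entries to $k_d$.
It also suffices to check (P2) with $h=1$ and $y'=y+\mathbf 1_V$ for a nonempty set $V$.

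Assume (b).
Let $P_y$ be the output law at the counts $t+1-y$.
Some dataset with these counts has a record that contains every location with a positive count, and hence contains $V$.
Removing $V$ from that record proves (P2).
Properties (P1) and (P3) are immediate.

Assume (a).
For an integer $R\ge1$, take the mechanism for $t=2^dR+k_d$ and $n=d(t+1)$.
Build a random dataset $X(y)$ as follows.
For each $U\subseteq[d]$ with $|U|\ge2$, include $R_U$ copies of $U$, where the $R_U$ are independent and uniform on $\{1,\dots,R\}$.
Add singleton records until count $i$ equals $t+1-y_i$. At least one is needed for each $i$.
Pad with empty records to size $n$, and shuffle.
Let $P^R_y$ be the output law on $X(y)$.
It satisfies (P1) and (P3).

Now empty a uniformly chosen copy of $V$ in $X(y)$.
If $|V|=1$, the result has the law of $X(y')$.
If $|V|\ge2$, the same holds except that $R_V$ is uniform on $\{0,\dots,R-1\}$, a change of $1/R$ in total variation.
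Hence $P_y^R(S)\le e^\eps(P^R_{y'}(S)+1/R)$.
There are finitely many pairs $(y,S)$, so $P^R$ converges along a subsequence as $R\to\infty$.
The limit satisfies (P1)--(P3).\hfill$\square$

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}
Let $K$ be a large absolute constant, and write $\psi_i=\psi_i(Kw)$ and $F_i=F_i(Kw)$.
We prove that $\Phi(Kw)=O(s)$, which suffices by Lemma~\ref{lem:scaling}.

\subsection{Blocks}
Put $\Lambda_0=0$ and $\Lambda_r=2^{r-1}-1$ for $r\ge1$, so that $\Lambda_q\le\Lambda_r/2$ for $q<r$.
Partition $[d]$ into consecutive blocks
\[
B_0=\{i:w_i=0\},\qquad B_r=\{i:\Lambda_r<\psi_i\le\Lambda_{r+1}\}\quad(r\ge1).
\]
Let $n_r=|B_r|$ and $g_r=2^rn_re^{-\Lambda_r}$.
Call $r$ a \emph{peak} if $g_r>g_{r'}$ for all $r'<r$.
Thus $0$ is a peak, and $g_0\ge1$.
If $r^*$ is the last peak, then
\begin{equation}\label{eq:peak}
\Phi(Kw)\le\sum_r2^{-r}g_r\le2g_{r^*}.
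\end{equation}

For a peak $r\ge1$, the letter $q$ always denotes the preceding peak.
Define
\[
D_r=2^rg_q,\qquad h_r=\Big\lceil\frac{4D_r}{K\eps}\Big\rceil,\qquad \xi_r=2^{-r-1}e^{\Lambda_r/8},\qquad z_r=\xi_rn_q .
\]
We use $\xi_r$ for every $r\ge1$, whether or not it is a peak.
Since $g_qe^{\Lambda_r}\ge n_qe^{\Lambda_r/2}\ge2^{r+1}z_r$ and $g_r>g_q$,
\begin{equation}\label{eq:z}
z_re^{-\Lambda_r}\le g_q\qquad\text{and}\qquad n_r\ge2z_r .
\end{equation}

Let $j\ge1$, and let $i\in B_r$ have at most $jz_r$ predecessors within $B_r$.
Then $F_i\le1+2g_q+jz_re^{-\Lambda_r}\le4jg_q$ and $\psi_i<2^r$.
So $w_i\le\psi_iF_i/K\le4jD_r/K$.
Consequently,
\begin{equation}\label{eq:room}
|\{i\in B_r:\kappa_i\le jh_r\}|\ge\min\{n_r,\,jz_r\}.
\end{equation}
The first element of $B_r$ has $\max\{\eps,1/3\}\le w_i\le4D_r/K$.
Therefore
\begin{equation}\label{eq:D}
D_r\ge K/12\qquad\text{and}\qquad\eps h_r\le8D_r/K .
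\end{equation}

\subsection{A Random Gap Vector}
Each location independently receives a \emph{type} from a distribution $\nu$.
Each type has a \emph{level}, and $Y_i$ is the level of the type of location $i$.
The \emph{mass} of a type is $d$ times its probability.
\begin{itemize}
\item Peak $0$ has one type, called its \emph{terminal} type, with level $0$ and mass $n_0/4$.
\item A peak $r\ge1$ has types $(r,1),\dots,(r,J_r)$, where $J_r=\lceil n_r/z_r\rceil$.
The level of $(r,j)$ exceeds that of the terminal type of $q$ by $jh_r$.
The last of these types is terminal and has mass $n_r/40$.
The others have mass $z_r/40$.
\item These masses total at most $d/4+d/20$. The remaining mass goes to one more type, of level $\kappa_d$.
\end{itemize}
Draw $S$ from $P_Y$.
Let $Z_r$ be the number of locations in $S$ that have the terminal type of peak $r$.

By (P1), $Z_0$ is binomial with mean $n_0/4$.
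The outcomes $Z_0<n_0/8$ contribute at most $n_0/8$ to this mean.
The outcomes $Z_0>n_0$ contribute at most $\E[Z_0(Z_0-1)]/n_0\le n_0/16$.
Hence $\Pr[n_0/8\le Z_0\le n_0]\ge1/16$.

For an integer $0\le a<\kappa_d$, let $N(a)=|\{i:0<\kappa_i\le a\}|$.
By~\eqref{eq:room}, the number of $i$ with $0<Y_i\le a$ is binomial with mean at most $N(a)/20$.
To check that it never exceeds $N(a)$, it is enough to take the largest $a$ for each value of $N(a)$.
So it exceeds $N(a)$ for some $a$ with probability at most
\[
\sum_{N\ge1}\frac{(N/20)^{N+1}}{(N+1)!}\le\sum_{N\ge1}(e/20)^{N+1}<\frac1{32}.
\]
If this does not happen and $Z_0\le n_0$, then $Y\succeq\kappa$.
With (P4),
\begin{equation}\label{eq:event}
\Pr[\,Z_0\ge n_0/8\ \text{ and }\ |S|\le s\,]\ge1/128 .
\end{equation}

\subsection{From One Peak to the Next}
Fix a peak $r\ge1$.
Obtain $\nu'$ from $\nu$ by moving mass $z_r/40$ from each type $(r,j)$ to $(r,j-1)$, where $(r,0)$ means the terminal type of $q$.
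Only the two terminal types change in mass.
The ratio $\nu'/\nu$ is at least $1+\xi_r/10$ on the terminal type of $q$, and it equals $1-z_r/n_r$ on that of $r$.

For a fixed set $S$, let $Y^S$ be the gap vector whose types are drawn from $\nu'$ on $S$ and from $\nu$ elsewhere.
The movement of mass couples $Y^S$ with $Y$ so that $Y^S\le Y\le Y^S+h_r$.
A change of measure and (P2) give
\[
\E\Big[P_Y(S)\prod_{i\in S}\frac{\nu'}{\nu}(\text{type of }i)\Big]=\E P_{Y^S}(S)\le e^{\eps h_r}\,\E P_Y(S).
\]
Summing over $S$, we obtain
\[
\E\big[(1+\xi_r/10)^{Z_q}(1-z_r/n_r)^{Z_r}\big]\le e^{\eps h_r}.
\]
Use Markov's inequality, \eqref{eq:z}, \eqref{eq:D}, and the bound $-\ln(1-x)\le2x$ for $0\le x\le1/2$.
Except with probability at most $1/D_r$,
\begin{equation}\label{eq:step}
Z_q\ln(1+\xi_r/10)\le\frac{2z_r}{n_r}Z_r+\frac{8D_r}K+\ln D_r .
\end{equation}
The numbers $D_r$ at least double from one peak to the next.
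So the exceptional probabilities sum to at most $24/K$, which is less than $1/128$ for large $K$.
We can therefore fix an outcome in the event~\eqref{eq:event} for which~\eqref{eq:step} holds at every peak $r\ge1$.

\subsection{Induction over the Peaks}
Define
\[
\alpha_l=\frac{\ln(1+\xi_l/10)}{4\xi_l}\in(0,1),\qquad p_r=\frac18\prod_{l=1}^r\alpha_l .
\]
These numbers do not depend on $K$ or on the data.
There are absolute constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:constants}
\ln(1+\xi_r/10)\ge c_12^r\quad(r\ge1),\qquad p_r\ge c_22^re^{-\Lambda_r}\quad(r\ge0).
\end{equation}
The first bound holds because its left-hand side is positive and asymptotic to $2^r/16$.
For the second, $\alpha_l\ge e^{-\Lambda_l/8}$ for all large $l$, and $\sum_{l\le r}\Lambda_l\le2\Lambda_r$.
So $p_r=\Omega(e^{-\Lambda_r/4})$, while $2^re^{-3\Lambda_r/4}$ is bounded.
By~\eqref{eq:D}, we can choose the absolute constant $K$ so that $8D_r/K+\ln D_r\le c_1c_2D_r/2$ always holds.

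We claim that $Z_r\ge p_rn_r$ at every peak.
For $r=0$, this is part of the event~\eqref{eq:event}.
If it holds at $q$, then $Z_q\ge c_2g_q$ by~\eqref{eq:constants}, so the left-hand side of~\eqref{eq:step} is at least $c_1c_2D_r$.
The last two terms of~\eqref{eq:step} are at most half of this.
Hence
\[
\frac{Z_r}{n_r}\ge\frac{Z_q\ln(1+\xi_r/10)}{4\xi_rn_q}\ge\alpha_rp_q\ge p_r .
\]
At the last peak, \eqref{eq:constants} and~\eqref{eq:peak} give $s\ge|S|\ge Z_{r^*}\ge c_2g_{r^*}\ge c_2\Phi(Kw)/2$.\hfill$\square$

\end{document}
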